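# The Capacity of Average Competitive Learning: A Sharp Batch-Size Threshold for Codebook Collapse on High-Dimensional Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

*Average Competitive Learning Vector Quantization* (ACLVQ) moves each of $n$ code vectors a fraction $\gamma$ of the way to the mean of the samples it wins in a batch of size $N$. We show that, with constant gain and a standard Gaussian source of high dimension $d$, it has a phase transition at
$$N_c=\frac{\gamma\,d\,n}{\sqrt{8\log n}},$$
with a constant that is sharp for large $n$.

First let $d\to\infty$ with $n$ and $\beta=\gamma d/2N$ fixed and $d^\alpha\le N\le d^{1-\alpha}$. From any bounded and separated codebook, the algorithm abandons all but at most $n_*(\beta)$ code vectors over a stretched-exponential horizon, where $n_*(\beta)\sim\beta^{-1}\sqrt{2\log(1/\beta)}$ as $\beta\to0$. A randomly initialized codebook of slightly smaller size keeps all its vectors. We then obtain the same threshold for every fixed gain when $n\to\infty$ and $d\gg(\log n)^3$, for a class of random initial codebooks and a large fixed number of iterations.

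**Keywords:** Optimal quantization, Stochastic algorithms, Mini-batch $k$-means, Codebook collapse, Phase transition.
**MSC:** 94A29, 62L20, 60G15, 60G70

## 1. Introduction

In dimension greater than one, quantizers are mostly computed by stochastic algorithms. The classical one is *Competitive Learning Vector Quantization* (CLVQ), which draws one sample and moves the nearest code vector towards it [12]. Salomón, Fort and Lozada Chang [15] proposed ACLVQ, which draws $N$ samples and moves each code vector towards the average of those in its cell. It is much faster, and closely related rules are used in mini-batch $k$-means [16] and in vector-quantized autoencoders [11].

The choice of $N$ is left open in [15]. The experiments there are in dimensions one and two, and the danger they point to is a batch that is too large. The convergence theorems for these algorithms [15, 18, 19] concern decreasing gains in a fixed dimension. They do not give the batch size needed to keep a codebook in use at a given gain.

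In high dimension, the usual failure is *codebook collapse*: many code vectors stop receiving samples. Larger batches [10] and a smaller dimension [21] are known empirically to help. Lu et al. [10] explain collapse by the drift of the data distribution during training, but it is also observed on fixed data sets (see the figures reported in [20]).

We prove that averaging within cells causes collapse on a stationary standard Gaussian source, and we locate the transition for constant gains. The mean of $N_i$ samples carries a noise of squared length about $d/N_i$. A code vector that wins few samples is therefore pushed away from the origin, where it may win fewer still. We determine when this feedback prevails, in two regimes.

- For fixed $n$ and small gain, with $d\to\infty$ and $\gamma d/N$ fixed, the algorithm descends an explicit free energy. We show that this free energy has no stable state of any shape when $N\le(1-\varepsilon)N_c$ and $n$ is large, and that it has one when $N\ge(1+\varepsilon)N_c$. This bounds the number of surviving code vectors independently of the initial size of the codebook.
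- For fixed gain, with $n\to\infty$ and $d\gg(\log n)^3$, we follow the algorithm from certain nearly optimal random codebooks. Here $n$ may be far larger than $d$. If $N/N_c$ tends to a limit below one, then essentially that fraction of the cells, at most, ends up carrying almost all the mass. Adding up the CLVQ steps of a batch, at the same mean speed and with a small enough gain, produces no collapse.

To our knowledge no sharp threshold of this kind was known. The closest work is that of Silva-Sánchez and Lederman [17] and Lederman et al. [7]. The noise $d/N_i$ of a centroid appears there too, but the sample is fixed and reused, and the conclusion is that Lloyd's algorithm freezes. The advantage of points near the mean in high-dimensional nearest-neighbour search is known as hubness [14]. The description of high-dimensional learning by inner products comes from statistical physics; see [2] for competitive learning and [1] for general limit theorems. Our treatment of saddle points is related to [3, 13], and borrows from [5, 6] the ideas of comparing two trajectories and of converting displacement into descent.

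Section 2 defines the algorithm and states the three theorems. Section 3 studies the free energy, Section 4 the algorithm for fixed $n$, and Section 5 large codebooks. Section 6 concludes, and the Appendix proves a lemma on saddle points.

## 2. The capacity of Average Competitive Learning

### 2.1. Quadratic quantization of the Gaussian law

Let $\xi\sim\mathcal N(0,I_d)$. A *codebook* is a family $x=(x_1,\dots,x_n)$ of distinct points of $\mathbb R^d$. Its Voronoï cells $C_i$ have probabilities $p_i$ and centroids $c_i=\mathbb E[\xi\mid C_i]$. The cell $C_i$ is the set where the score
$$S_i=\langle\xi,x_i\rangle-|x_i|^2/2$$
is the largest. The distortion is
$$g(x)=\mathbb E\min_i|\xi-x_i|^2=d-2\Gamma,\qquad \Gamma=\mathbb E\max_iS_i .$$
Every codebook satisfies $g\ge d-2\log n$ (see (3) below).

The quantities $\Gamma$, $p_i$, $\langle c_i,x_j\rangle$ and $\langle c_i,c_j\rangle$ depend only on the Gram matrix $G=(\langle x_i,x_j\rangle)$. They are smooth on the cone $\mathcal P_n$ of positive definite matrices, as one sees by integrating in the variables $S_1,\dots,S_n$.

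### 2.2. The algorithm and its free energy

**ACLVQ scheme**, with batch size $N$ and constant gain $\gamma\in(0,1]$.

1. Draw $N$ fresh independent copies of $\xi$.
2. Let $N_i$ be the number that fall in $C_i$, and let $\bar\xi_i$ be their mean.
3. If $N_i>0$, replace $x_i$ by $x_i+\gamma(\bar\xi_i-x_i)$. Otherwise leave it unchanged.
4. Return to step 1.

For comparison, *summed CLVQ* uses instead the update
$$x_i\leftarrow x_i+\frac{\gamma n}{N}\,N_i(\bar\xi_i-x_i).\tag{1}$$
The two rules agree when all the counts equal $N/n$.

**Definition 2.1.** *The temperature of the algorithm is $\beta=\gamma d/(2N)$. Its free energy is*
$$F_n(G)=-\Gamma(G)-\frac\beta2\log\det G,\qquad G\in\mathcal P_n .$$
*A stable state is a critical point of $F_n$ with positive semidefinite Hessian. The capacity $n_*(\beta)$ is the largest $n$ for which $F_n$ has a stable state.*

The function $F_1$ has its minimum at $G=\beta$, so $n_*(\beta)\ge1$. Note that $N_c/N=n\beta/\sqrt{2\log n}$.

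### 2.3. Main results

Let $\mu_n\sim\sqrt{2\log n}$ be the expected maximum of $n$ independent standard normal variables.

**Theorem 2.1. Critical temperature.** *There is an absolute constant $A$ such that the following holds for all $n\ge2$ and $\beta>0$.*

1. *If $n\beta>\sqrt{2\log n}+A$, then $F_n$ has no stable state.*
2. *If $n\beta<\sqrt{2\log n}-A$, then $F_n$ has a permutation-invariant critical point $G^\star$ with positive definite Hessian, and $2\Gamma(G^\star)\ge\mu_n^2-2$.*

*Consequently $n_*(\beta)=1$ when $\beta$ exceeds an absolute constant, and*
$$n_*(\beta)=\beta^{-1}\Big(\sqrt{2\log(1/\beta)}+O(1)\Big)\qquad(\beta\to0).\tag{2}$$

**Theorem 2.2. ACLVQ collapse.** *Fix $n\ge2$, $\beta>0$, $R\ge1$ and $\alpha\in(0,1/2)$. Let $d\to\infty$ with $d^\alpha\le N\le d^{1-\alpha}$ and $\gamma=2\beta N/d$. Put $K_d=\exp(d^{\alpha/20})$.*

1. *Start from any codebook with $|x_i|\le R$ and $|x_i-x_j|\ge1/R$ for $i\ne j$. With probability tending to one, there is a set $J$ of at most $n_*(\beta)$ indices with the following property. In all but at most $d^2$ of the first $K_d$ iterations, the whole batch falls in the cells indexed by $J$, and*
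$$g\ge d-2\log n_*(\beta)-o(1).$$
2. *Suppose that $n\beta<\sqrt{2\log n}-A$, and start from independent $\mathcal N(0,I_d/d)$ vectors. Then the Gram matrix at iteration $k$ tends to $G^\star$ in probability, uniformly for $\gamma^{-1}\log d\le k\le K_d$. In particular, throughout this period $p_i=1/n+o(1)$ for all $i$, and $g\le d-\mu_n^2+2+o(1)$.*

Part 1 applies even if the algorithm starts from an optimal quantizer. Part 2 shows that its bounds on the number of vectors in use and on $d-g$ are asymptotically attained as $\beta\to0$.

**Theorem 2.3. Large codebooks.** *Fix $\gamma\in(0,1]$. Let $n\to\infty$ with $d/(\log n)^3\to\infty$ and $N_c/N\to\kappa\in(0,\infty)$. Start from*
$$x_i=\big(\sqrt{2\log n}+u_i^0\big)\,\omega_i,$$
*where the $\omega_i$ are uniform on the unit sphere, the $u_i^0$ have a fixed atomless law $\nu$ on $[0,1]$, and all are independent. For every $\varepsilon>0$ and every sufficiently large fixed $k$, the following holds after $k$ iterations with probability tending to one.*

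1. *If $\kappa>1$, some set of at most $(1/\kappa+\varepsilon)n$ cells has total probability at least $1-\varepsilon$.*
2. *If $\kappa<1$ and the support of $\nu$ has diameter at most $1-\kappa$, then $\max_i|np_i-1|\le\varepsilon$.*
3. *If $\kappa>1$ and $\gamma\le e^{-\kappa^2/2}$, and the rule (1) is used instead of ACLVQ, then $\max_i|np_i-1|\le\varepsilon$.*

The three theorems are proved in the next three sections.

## 3. Stable states of the free energy

### 3.1. Preliminaries

We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, $\bar\Phi=1-\Phi$, and $m=\sqrt{2\log n}$. The letters $c$ and $C$ without indices denote positive constants, which are absolute in this section. We use four standard facts [4, 8, 9].

- **(G1)** If a standard Gaussian vector is conditioned on a convex set of positive measure, every 1-Lipschitz function $f$ of it satisfies $\mathbb Ee^{t(f-\mathbb Ef)}\le e^{t^2/2}$.
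- **(G2)** If $f$ is 1-Lipschitz and the event $B$ has probability $p$, then $|\mathbb E[f(\xi)\mid B]-\mathbb Ef(\xi)|\le\sqrt{2\log(1/p)}$. This follows from (G1) and Jensen's inequality.
- **(G3)** A set of Gaussian measure $p\le1/2$ has Gaussian perimeter at least $c\,p\sqrt{2\log(1/p)}$.
- **(G4)** (Slepian.) For a Gaussian vector $Y$ with given means and variances, $\mathbb P(\max_jY_j\le t)$ is nondecreasing in the covariances.

By (G2), $|c_i|\le\sqrt{2\log(1/p_i)}$. Hence
$$g-d=\sum_ip_i|x_i-c_i|^2-\sum_ip_i|c_i|^2\ \ge\ \sum_ip_i|x_i-c_i|^2-2\sum_ip_i\log\frac1{p_i}.\tag{3}$$

Define $t_n$ by $n\bar\Phi(t_n)=1$. Then $t_n=m+o(1)$ and $\varphi(t_n)\sim m/n$.

**Lemma 3.1.** *Let $T_n$ have density proportional to $\varphi^2\Phi^{n-2}$. Then $\|T_n-t_n\|_{L^2}=O(1/m)$ and $\mu_n=t_n+O(1/m)$.*

*Proof.* Substitute $t=t_n+y/t_n$. Up to constant factors, $\varphi^2\Phi^{n-2}$ and $\varphi\Phi^{n-1}$ converge pointwise to $\exp(-2y-e^{-y})$ and $\exp(-y-e^{-y})$. These functions are log-concave and their limits are positive and integrable, so they are eventually dominated by $Ce^{-c|y|}$. All moments in $y$ therefore converge. □

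### 3.2. Proof of Theorem 2.1

**Part 1.** Realize a stable state by a basis $x_1,\dots,x_n$ of $\mathbb R^n$. Choose $i$ with the smallest probability $p=p_i\le1/n$, and put
$$\lambda=\sqrt{2\log(1/p)}>1,\qquad \tau=\beta/p .$$
We shall prove that $\tau\le\lambda+C$. Since $p(\sqrt{2\log(1/p)}+C)$ is increasing on $(0,1/2]$, this gives $n\beta\le m+C$. We may assume $\tau\ge1$.

We move $x_i$ orthogonally to all the other code vectors. Write $x_i=y+\rho e$, where $y$ lies in their span, $e$ is a unit vector orthogonal to that span, and $\rho>0$. Write $\xi=\xi'+Ze$ in the same way. Then $C_i=\{Z\ge T(\xi')\}$, where
$$T=\frac\rho2+\frac1\rho\Big(\max_{j\ne i}S_j-\langle\xi',y\rangle+\frac{|y|^2}2\Big),\qquad \partial_\rho T=1-\frac T\rho .$$
It follows that
$$\partial_\rho\Gamma=\mathbb E[\varphi(T)-\rho\bar\Phi(T)],\qquad \partial^2_\rho\Gamma=-p+\rho^{-1}\,\mathbb E[(\rho-T)^2\varphi(T)].$$
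Also $\det G$ is proportional to $\rho^2$. Set $a=\mathbb E[Z\mid C_i]=\mathbb E\varphi(T)/p$ and $u=\rho-a$, so that $0<a\le\lambda$. The conditions $\partial_\rho F_n=0$ and $\partial_\rho^2F_n\ge0$ become
$$\tau=\rho u,\qquad \mathbb E[(\rho-T)^2\varphi(T)]\le p(a+2u).\tag{4}$$
In particular $u>0$ and $\rho\ge\sqrt\tau$.

Since
$$(\rho-T)^2\varphi(T)=\int_T^\infty\big[z(\rho-z)^2+2(\rho-z)\big]\varphi(z)\,dz,$$
the inequality in (4) says that $\mathbb E[Z(\rho-Z)^2\mid C_i]\le a$. Let $v$ and $v_3$ be the second and third central moments of $Z$ given $C_i$. Expanding gives
$$a(u^2+v)-2uv+v_3\le a .$$
By (G1), $v\le1$ and $|v_3|\le8$. Thus $a(u^2-1)\le2u+8$, which implies
$$a(u-1)\le5.\tag{5}$$

It remains to bound $a$ from below. Criticality under dilation of $x_j$ gives $p_j\langle x_j-c_j,x_j\rangle=\beta$. So $|x_j|^2\le\lambda|x_j|+\tau$, and $|x_j|\le\lambda+\sqrt\tau$ for every $j$. The boundary of $C_i$ is the graph of $T$. On the face shared with $C_j$ we have $\sqrt{1+|\nabla T|^2}=|x_i-x_j|/\rho$. By (G3),
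$$c\,p\lambda\le\mathbb E\Big[\varphi(T)\sqrt{1+|\nabla T|^2}\Big]\le pa\,\frac{2(\lambda+\sqrt\tau)}{\sqrt\tau}.$$
As $\lambda,\tau\ge1$, we obtain $a\ge c/4$. Now (5) gives $u\le C$, and
$$\tau=au+u^2\le a+5+u^2\le\lambda+C .$$

**Part 2.** Put $B=n\beta$. Since $0<B<m-A$, taking $A$ large forces $n$ to be large. The permutation-invariant elements of $\mathcal P_n$ are
$$G=s^2I+\frac{r^2-s^2}{n}\,\mathbf 1\mathbf 1^T,\qquad s,r>0.$$
On these matrices,
$$F_n=-s\mu_n+\frac{(n-1)s^2+r^2}{2n}-\beta(n-1)\log s-\beta\log r.\tag{6}$$
This function of $(s,r)$ is strictly convex and has compact sublevel sets. With $\tilde\mu=n\mu_n/(n-1)$, its minimizer $G^\star$ is given by
$$r^2=B,\qquad s(s-\tilde\mu)=B .$$
By symmetry, $G^\star$ is a critical point of $F_n$ on $\mathcal P_n$. We have $0<s-\tilde\mu\le B/\mu_n$. For $A$ large, Lemma 3.1 therefore gives $s-\tilde\mu\le1$ and
$$\theta:=\|s-T_n\|_{L^2}\le\frac{m-A}{m-C}+\frac Cm\le1-\frac1m.\tag{7}$$
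Moreover $2\Gamma(G^\star)=\frac{n-1}n\big(\tilde\mu^2-(s-\tilde\mu)^2\big)-\beta\ge\mu_n^2-2$.

The symmetric matrices split into three isotypic components under permutations:

- $V_0$, the invariant matrices;
- $V_1=\{\operatorname{diag}(h)+v\mathbf 1^T+\mathbf 1v^T: h,v\perp\mathbf 1\}$;
- $V_2$, the matrices with zero diagonal and zero row sums.

The Hessian at $G^\star$ is invariant, so these components are orthogonal for it. It is positive definite on $V_0$ by (6).

*The component $V_1$.* Put $s_i=s+\epsilon h_i$ and $\omega=(B-s^2)/n<0$, and follow the curve
$$G(\epsilon)=\operatorname{diag}(s_i^2)+\omega\mathbf 1\mathbf 1^T+\epsilon(v\mathbf 1^T+\mathbf 1v^T).$$
The last two terms do not affect the covariances of the differences $S_i-S_j$. Hence, with independent standard normal $Z_i$,
$$\Gamma=\mathbb E\max_i\big(s_iZ_i-s_i^2/2-\epsilon v_i\big)-\omega/2 .$$
The second derivative at $\epsilon=0$ has a contribution from the cells and one from their faces:
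$$\Gamma''=-\frac{|h|^2}n+\frac1s\sum_{i<j}\int\big((s-t)(h_i-h_j)+v_i-v_j\big)^2\varphi(t)^2\Phi(t)^{n-2}dt .$$
Using $\mu_n=n(n-1)\int\varphi^2\Phi^{n-2}$, we get
$$n\Gamma''=-|h|^2+\frac{\tilde\mu}s\,\mathbb E|(s-T_n)h+v|^2\le-|h|^2+(\theta|h|+|v|)^2 .$$
The formula for the determinant of a rank-two perturbation gives
$$\frac{\det G(\epsilon)}{\prod_i s_i^2}=\Big(1+\epsilon\sum_i\frac{v_i}{s_i^2}\Big)^2+\Big(\sum_i\frac1{s_i^2}\Big)\Big(\omega-\epsilon^2\sum_i\frac{v_i^2}{s_i^2}\Big)
=\frac B{s^2}-\frac{\epsilon^2}{s^4}\big(4s\langle h,v\rangle-3\omega|h|^2+n|v|^2\big)+O(\epsilon^3).$$
Discarding two nonnegative multiples of $|h|^2$, we find
$$n\Big(-\frac\beta2\log\det G\Big)''\ge\frac{4\langle h,v\rangle}s+\frac{n|v|^2}{s^2}.$$
Together with (7), this yields
$$nF_n''\ge\frac{|h|^2}m-6|h||v|+\Big(\frac n{s^2}-1\Big)|v|^2 .$$
This form is positive definite for large $n$, because $s=O(m)$ and $n/m^3\to\infty$.

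*The component $V_2$.* Follow the line $G^\star+\epsilon H$ with $H\in V_2$. Put $\phi=\Phi(\cdot/s)$ and
$$\Psi(y)=\mathbb E\max_i(y_i+sZ_i)=\int\Big(\mathbf 1_{t>0}-\prod_i\phi(t-y_i)\Big)dt .$$
Differentiating the Gaussian density with respect to its covariance gives $\Gamma''=\frac14\sum H_{ij}H_{kl}\,\partial_{ijkl}\Psi(0)$. The sums of $H_{ij}H_{kl}$ over pairs with two, one and no common indices are $2|H|^2$, $-4|H|^2$ and $2|H|^2$, where $|H|$ is the Frobenius norm. Thus
$$\Gamma''=\frac{|H|^2}2\big(\Psi_{1122}-2\Psi_{1123}+\Psi_{1234}\big)=-\frac{|H|^2}2\int(\phi''\phi-\phi'^2)^2\phi^{n-4}\le0 .$$
Since $-\log\det$ has positive definite Hessian, $F_n''>0$ for $H\neq0$.

This proves part 2. The assertions on $n_*(\beta)$ follow by solving the two inequalities for $n$. □

## 4. ACLVQ collapse

In this section and in the Appendix, the assumptions of Theorem 2.2 are in force and $d$ is large. Constants may depend on the fixed parameters but not on $d$. A prime denotes the value after one step.

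### 4.1. Preliminaries

Put $\ell=d^{\alpha/20}$. Let $\Pi$ be the orthogonal projection on an $n$-dimensional subspace containing the current codebook. The cell of $\xi$ depends only on $\Pi\xi$. So, given the counts, we can write
$$\bar\xi_i=c_i+\eta_i+\zeta_i\qquad(N_i>0),$$
where $\eta_i=\Pi\bar\xi_i-c_i$ is centred, $\zeta_i\sim\mathcal N(0,(I-\Pi)/N_i)$, and all these vectors are independent.

Call a step *regular* if every sample satisfies $|\Pi\xi|\le\ell$ and
$$|N_i-Np_i|\le\ell\sqrt{Np_i}+\ell^2,\qquad |\eta_i|\le\frac\ell{\sqrt{N_i}},\qquad \Big|\sqrt{N_iN_j}\,\langle\zeta_i,\zeta_j\rangle-d\,\delta_{ij}\Big|\le\ell\sqrt d.\tag{8}$$
The last two conditions concern the indices with positive counts. By Bernstein's inequality and (G1), a step from any codebook is irregular with probability at most $CNe^{-c\ell^2}$. Hence the first $K_d=e^\ell$ steps are all regular with probability tending to one.

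By rotation invariance, the Gram matrices form a Markov chain. Define the vector field
$$b(G)_{ij}=\langle c_i-x_i,x_j\rangle+\langle x_i,c_j-x_j\rangle+2\beta\,\delta_{ij}/p_i .$$
Let $P=\operatorname{diag}(p_i)$. The identity $p_i(c_i-x_i)=\nabla_{x_i}\Gamma=2\sum_j(\nabla\Gamma)_{ij}x_j$ gives
$$b(G)=-\Lambda_G\nabla F_n(G),\qquad \Lambda_GH=2(P^{-1}HG+GHP^{-1}).\tag{9}$$
The operator $\Lambda_G$ is self-adjoint and positive definite on symmetric matrices. Thus $\dot G=b(G)$ is a gradient flow of the free energy.

**Lemma 4.1.** *Let $\Delta G=G'-G$. The following hold uniformly on compact subsets of $\mathcal P_n$.*

(a) *On a regular step, $\Delta G=\gamma\big(b(G)+O(d^{-\alpha/3})\big)$.*

(b) *$\mathbb E\Delta G=\gamma b_d(G)$, where $b_d\to b$ in $C^1$.*

(c) *The matrix $\Xi=\sqrt d\,(\Delta G-\mathbb E\Delta G)$ satisfies $\mathbb E|\Xi|^4\le C\gamma^2$, and $\mathbb E\langle H,\Xi\rangle^2\ge c\gamma|H|^2$ for all symmetric $H$.*

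*Proof.* The $p_i$ are bounded below on a compact set. Put $a_i=c_i+\eta_i-x_i$, with $a_i=\eta_i=\zeta_i=0$ if $N_i=0$. Then
$$\Delta G_{ij}=\gamma\langle a_i,x_j\rangle+\gamma\langle x_i,a_j\rangle+\gamma^2\langle a_i,a_j\rangle+\gamma^2\langle\zeta_i,\zeta_j\rangle .$$
Part (a) follows from (8).

Let $q_i=\mathbb P(N_i>0)$, $q_{ij}=\mathbb P(N_iN_j>0)$ and $f_N(p_i)=\mathbb E[N/N_i;\,N_i>0]$. Let $v_i(G)=\mathbb E[|\Pi\xi-c_i|^2\mid C_i]$, which is smooth. Then
$$b_d(G)_{ij}=q_i\langle c_i-x_i,x_j\rangle+q_j\langle x_i,c_j-x_j\rangle+\gamma q_{ij}\langle c_i-x_i,c_j-x_j\rangle+2\beta\,\delta_{ij}\frac{d-n+v_i}d\,f_N(p_i).$$
The functions $q_i$ and $q_{ij}$ tend to $1$ in $C^1$, and $f_N(p)\to1/p$. With $X\sim\mathrm{Bin}(N-1,p)$,
$$f_N'(p)=N^2(1-p)^{N-1}-\mathbb E\Big[\frac{N^2}{X(X+1)};\,X>0\Big]\to-\frac1{p^2},$$
uniformly for $p$ bounded below. This proves (b).

The event $\{N_i<Np_i/2\}$ has probability at most $e^{-cN}$. Therefore, in $L^4$,
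$$\frac{\Xi_{ij}}{\sqrt{2\beta\gamma}}=\sqrt N\big(\langle\eta_i,x_j\rangle+\langle x_i,\eta_j\rangle\big)+2\beta\,\delta_{ij}\sqrt N\Big(\frac N{N_i}\mathbf 1_{N_i>0}-f_N(p_i)\Big)+o(1).$$
Both terms are bounded in $L^4$. They are uncorrelated, because the first is centred given the counts. When all counts are positive, the conditional variance of the first in direction $H$ is
$$4\sum_i\frac N{N_i}\operatorname{Var}\Big(\big\langle\xi,\textstyle\sum_jH_{ij}x_j\big\rangle\Bigm|C_i\Big)\ge c|H|^2 .$$
This proves (c). □

**Lemma 4.2.** *Let $\mathcal K\subset\mathcal P_n$ be compact and contain no stable state. The chain leaves $\mathcal K$ within $\gamma^{-1}\log^3d$ steps with probability tending to one, uniformly in its starting point.*

The proof is in the Appendix. The critical points need not be isolated.

### 4.2. Proof of Theorem 2.2

**Part 1.** We work on the event that the first $K_d$ steps are regular.

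*Step 1: some code vector stays bounded.* Let $\mathcal E=g-d$, and let $j$ be an index with $p_j\ge1/n$. Then $N_j>0$, and by (3),
$$\tfrac1n|x_j-c_j|^2-2\log n\le\mathcal E\le|x_j|^2\le2|x_j-c_j|^2+4\log n.\tag{10}$$
Using the old cells for the new codebook gives
$$\mathcal E'-\mathcal E\le\sum_ip_i\big(|x_i'-c_i|^2-|x_i-c_i|^2\big).$$
When $N_i>0$, convexity and orthogonality give
$$|x_i'-c_i|^2\le(1-\gamma)|x_i-c_i|^2+\gamma|\eta_i|^2+\gamma^2|\zeta_i|^2 .$$
With (8) and (10), we obtain
$$\mathcal E'\le\Big(1-\frac\gamma{2n}\Big)\mathcal E+C\gamma(1+W),\qquad W=\sum_{N_i>0}\frac{Np_i}{N_i}.$$

If a term of $W$ exceeds $t\ge2$, then $Np_i\ge t$ and $N_i\le Np_i/2$. This has probability at most $e^{-t/8}$. So $\mathbb Ee^{cW}\le e^C$ conditionally on the past. By Jensen's inequality, $\mathbb Ee^{cwW}\le e^{Cw}$ for $0\le w\le1$. Multiplying these bounds shows that
$$\gamma\sum_{l\le k}\Big(1-\frac\gamma{2n}\Big)^{k-l}W_l\le C$$
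except with probability $e^{-c/\gamma}$. Since $1/\gamma\gg\ell$, we may assume that this holds for all $k\le K_d$. Then $\mathcal E$ stays bounded. By (10), at every step some code vector has norm at most a constant $R_0$.

*Step 2: distant code vectors do not return.* If $|x_i|\ge2R_0$, the cell $C_i$ lies in a half-space at distance at least $|x_i|/4$ from the origin, with normal in the range of $\Pi$. Hence $p_i\le e^{-|x_i|^2/32}$, and $N_i>0$ forces $|x_i|\le4\ell$.

For $N_i>0$, put $\vartheta_i=(N_i/N)(|x_i|+|\Pi\bar\xi_i|)^2$. If $Np_i<4\ell^2$, then $N_i\le7\ell^2$ and $\vartheta_i=O(\ell^4/N)=o(1)$. Otherwise $\ell^2\le N_i\le2Np_i$, and
$$\vartheta_i\le2p_i\Big(|x_i|+1+\sqrt{2\log(1/p_i)}\Big)^2 .$$
So $\vartheta_i\le C$ always, and there is a constant $R_1>\max(R,2R_0)$ such that $\vartheta_i\le\beta/4$ whenever $|x_i|\ge R_1$. In that case
$$|x_i'|^2-|x_i|^2\ge2\gamma\langle x_i,\Pi\bar\xi_i-x_i\rangle+\gamma^2|\zeta_i|^2\ge\gamma\frac N{N_i}(\beta-2\vartheta_i)\ge\frac{\beta\gamma}2 .$$

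Call $x_i$ *dead* if $|x_i|\ge R_1$, and *live* otherwise. We have shown that a dead vector stays dead. It wins samples in at most $C\ell^2/\gamma=o(d)$ further steps.

*Step 3: the live vectors become uniformly independent.* For a unit vector $w\in\mathbb R^n$, put
$$y=\sum_iw_ix_i,\qquad Q=\sum_{N_i>0}w_i^2\,N/N_i .$$
By (8), the bound $\vartheta_i\le C$ and the Cauchy–Schwarz inequality,
$$|y'|^2\ge|y|^2+\gamma\big(\beta Q-C|y|\sqrt Q\big).$$
Thus $|y'|^2\ge(1-C\gamma)|y|^2$ in all cases. Moreover, there is a constant $\epsilon\in(0,1/R)$ such that
$$|y'|^2\ge|y|^2+\beta\gamma/4\qquad\text{if }Q\ge1/2\text{ and }|y|\le2\epsilon.\tag{11}$$

We claim that each live vector remains at distance at least $\epsilon$ from all other code vectors. Suppose this holds at some step. Each live cell then contains $\{|\Pi\xi-x_i|<\epsilon/2\}$, so $p_i\ge c$ and $N_i>0$. For $w=(e_i-e_j)/\sqrt2$ with $i$ live, we get $Q\ge1/2$. The two preceding inequalities then preserve the claim.

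Now let $w$ be supported on the vectors that are live at time $k$. Then $Q\ge1$ at all earlier steps, so at time $k$ we have $|y|^2\ge\min(\epsilon^2,k\beta\gamma/4)$. Consequently, after $C/\gamma$ steps, the Gram matrix of the $n'$ live vectors always belongs to the compact set
$$\mathcal K_{n'}=\{G\in\mathcal P_{n'}:\ G\ge\epsilon^2I,\ G_{ii}\le R_1^2\}.$$

*Step 4: counting the survivors.* After these first $C/\gamma$ steps, consider $d$ consecutive windows of $\lceil\gamma^{-1}\log^3d\rceil$ steps each. They take $o(d^2)$ steps in all. In each window, run an auxiliary ACLVQ on the same batches, started from the $n'$ vectors that are live at its beginning.

Call the window *successful* if $n'\le n_*(\beta)$, or if the auxiliary Gram matrix is outside $\mathcal K_{n'}$ at some time in the window. By Lemma 4.2, each window is successful with conditional probability at least $1/2$. So at least $d/4$ windows are successful, with probability tending to one.

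The auxiliary algorithm agrees with the true one until a dead vector wins a sample. By Step 3, a successful window with $n'>n_*(\beta)$ therefore contains such a win or a new death. By Step 2, there are only $o(d)$ windows of this kind. Hence some window begins with at most $n_*(\beta)$ live vectors. Let $J$ be their set of indices.

By Step 2 again, vectors outside $J$ win samples in at most $d^2$ of the first $K_d$ steps. At any other step, (8) gives $p_i\le4\ell^2/N=o(1)$ for $i\notin J$. Then $\sum_ip_i\log(1/p_i)\le\log|J|+o(1)$, and (3) gives the bound on $g$.

**Part 2.** The initial Gram matrix tends to $I$ in probability. The solution of $\dot G=b(G)$ from $I$ stays permutation-invariant. By (6) and (9), it converges to $G^\star$. By Lemma 4.1(a) and Gronwall's lemma, the chain enters any given neighbourhood of $G^\star$ in $O(1/\gamma)$ steps, with probability tending to one.

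The Hessian at $G^\star$ is positive definite. So regular steps near $G^\star$ satisfy
$$F_n(G')-F_n(G^\star)\le(1-c\gamma)\big(F_n(G)-F_n(G^\star)\big)+C\gamma d^{-2\alpha/3}.$$
The steps have size $O(\gamma)$, so the chain stays near $G^\star$ until time $K_d$. From time $\gamma^{-1}\log d$ on, its distance to $G^\star$ is $o(1)$. The remaining assertions follow from Theorem 2.1. □

## 5. Large codebooks: ACLVQ and CLVQ compared

### 5.1. Preliminaries

Now $n\to\infty$, and all estimates are uniform in the indices. Call a sequence of codebooks *almost orthogonal* if
$$\sigma_i:=|x_i|=m+u_i,\qquad \max_i|u_i|=O(1),\qquad \max_{i\ne j}|G_{ij}|\to0 .$$
Put $\Theta=\frac1n\sum_je^{-u_j^2/2}$ and $y_i=e^{-u_i^2/2}/\Theta$.

**Lemma 5.1.** *For almost orthogonal codebooks, $np_i=y_i+o(1)$ and $\Gamma\sim\log n$. Moreover $c_i=\theta_ix_i-r_i$, where*
$$\theta_i\sigma_i=m+o(1),\qquad \langle r_i,x_j\rangle=o(1),\qquad \langle r_i,r_j\rangle=o(1)\quad\text{for all }i,j.$$

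*Proof.* Put $L(t)=t_n^2/2+t$. Then
$$\mathbb P\big(S_j>L(t)\big)=\bar\Phi\Big(t_n+\frac{(\sigma_j-t_n)^2/2+t}{\sigma_j}\Big).$$
For bounded $t$, this probability and the density $f_j(t)$ of $S_j-t_n^2/2$ are both asymptotic to $n^{-1}e^{-u_j^2/2-t}$. For all $t$, we have $nf_j(t)\le Ce^{-t\,t_n/\sigma_j}$. For $-m^2/5\le t\le0$, the probability is at least $ce^{|t|/2}/n$, because $\varphi(z)/\bar\Phi(z)\ge z$.

Let $(Y_j)$ be any Gaussian vector, indexed by all but at most two of the indices, whose means and covariances are within $\delta=o(1)$ of those of independent $\mathcal N(-\sigma_j^2/2,\sigma_j^2)$ variables. We claim that
$$\mathbb P\big(\max_jY_j\le L(t)\big)=\exp(-\Theta e^{-t})+o(1)\qquad\text{for bounded }t,\tag{12}$$
$$\mathbb P\big(\max_jY_j\le L(t)\big)\le\exp(-ce^{|t|/4})+e^{-t^2/8}\qquad\text{for }-m^2/10\le t\le0.\tag{13}$$
Let $Z$ be an independent standard normal variable. By (G4), the probability is at most the corresponding one for $\tilde Y_j+\sqrt\delta Z$, where the $\tilde Y_j$ are independent, with the same means as the $Y_j$ and variances smaller by $\delta$. In the other direction, the variables $Y_j+\sqrt\delta Z$ have nonnegative covariances, so (G4) bounds their probability from below by that of independent variables. Changes of size $o(1)$ in the means and variances shift the standardized levels by $o(1/m)$. The estimates of the first paragraph thus give (12). They also give (13), after splitting according to whether $\sqrt\delta Z\le t/2$. At $t=-m^2/10$, the bound (13) is smaller than any power of $1/n$.

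Conditioning on $S_i=L(t)$ with $|t|\le m^2$ changes the other means and covariances by $o(1)$. So (12) and (13) apply in the formula
$$p_i=\int f_i(t)\,\mathbb P\Big(\max_{j\ne i}S_j\le L(t)\Bigm|S_i=L(t)\Big)dt .$$
The range $t<-m^2/10$ is negligible, by (13) without conditioning. On the remaining range, dominated convergence gives
$$np_i=e^{-u_i^2/2}\int e^{-t}\exp(-\Theta e^{-t})\,dt+o(1)=y_i+o(1).$$
The same bounds, with Cauchy–Schwarz on the negligible range, give $\mathbb E[S_i\mid C_i]=t_n^2/2+O(1)$. Thus $\Gamma\sim\log n$, and
$$\langle c_i,x_i\rangle=t_n\sigma_i+O(1).\tag{14}$$

By the divergence theorem, $p_ic_i=\sum_{j\ne i}w_{ij}(x_i-x_j)$. Here $w_{ij}\ge0$ is the Gaussian area of the common face of $C_i$ and $C_j$, divided by $|x_i-x_j|$. In particular,
$$w_{ij}\le\mathbb P\Big(S_i\ge\max_{l\ne i,j}S_l\Bigm|S_i=S_j\Big).$$
Given $S_i=S_j$, the score $S_i$ has mean $-m^2/2+O(m)$ and variance $m^2/2+O(m)$. It therefore exceeds $L(-m^2/10)$ with probability $n^{-1.62+o(1)}$. The other scores still satisfy (13). Hence $w_{ij}=O(n^{-3/2})$.

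Set $\theta_i=\sum_jw_{ij}/p_i$ and $r_i=\sum_jw_{ij}x_j/p_i$. Then $\langle c_i,x_i\rangle=\theta_i(\sigma_i^2+o(1))$, and (14) gives $\theta_i\sigma_i=m+o(1)$. Finally,
$$|\langle r_i,x_l\rangle|\le O(n^{-1/2}m^2)+\theta_i\,o(1)=o(1).$$
The vector $r_j$ is a positive combination of the $x_l$ with total weight $\theta_j=O(1)$, so $\langle r_i,r_j\rangle=o(1)$ as well. □

### 5.2. Proof of Theorem 2.3

Since $d/m^6\to\infty$, the initial inner products are uniformly $O(m^3/\sqrt d)=o(1)$ with probability tending to one. The initial codebook is therefore almost orthogonal.

*One iteration.* Start from an almost orthogonal codebook. By Lemma 5.1, $Np_i$ is of order $d/m\gg\log n$. So $N_i=(N/n)(y_i+o(1))$ for all $i$, with probability tending to one. Condition on such counts. Both algorithms have the form
$$x_i'=z_i+\gamma_i\,e_i,\qquad z_i=(1-\gamma_i)x_i+\gamma_ic_i,\qquad e_i=\bar\xi_i-c_i,$$
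where $\gamma_i=\gamma$ for ACLVQ and $\gamma_i=\gamma y_i+o(1)$ for (1). By Lemma 5.1, the $z_i$ are almost orthogonal and $|z_i|=m+(1-\gamma_i)u_i+o(1)$.

The $e_i$ are independent and centred. By (G1) and (G2), the covariance of $\xi$ given $C_i$ has trace $d(1+o(1))$. The vector $\sqrt{N_i}\,e_i$ is a 1-Lipschitz function of $N_i$ samples conditioned on $C_i$. So (G1) and a union bound give, with probability tending to one,
$$N_i|e_i|^2=d(1+o(1)).$$
They also show that all the products $\langle e_i,z_j\rangle$, and all the products $\langle e_i,e_j\rangle$ with $i\neq j$, are $O(m^{5/2}/\sqrt d)=o(1)$. Since $d/N_i\sim2\kappa m/(\gamma y_i)$, the new codebook is almost orthogonal, with
$$u_i'=(1-\gamma_i)u_i+\frac{\gamma_i^2\kappa}{\gamma y_i}+o(1).$$

*The limiting recursion.* Define functions on $[0,1]$ by $U_0(u)=u$ and
$$Y_k=\frac{e^{-U_k^2/2}}{\int e^{-U_k^2/2}d\nu},\qquad
U_{k+1}=\begin{cases}(1-\gamma)U_k+\gamma\kappa/Y_k&\text{for ACLVQ},\\ (1-\gamma Y_k)U_k+\gamma\kappa Y_k&\text{for (1)}.\end{cases}$$
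By induction and the law of large numbers, after any fixed number $k$ of iterations we have $\max_i|np_i-Y_k(u_i^0)|\to0$ in probability. For ACLVQ, $U_k$ is nonnegative and strictly increasing, and $Y_k$ is decreasing with $\nu$-mean one.

*Part 1.* Since $\nu$ is atomless, we can choose $v<w$ with
$$1/\kappa<\nu[0,v]\le\nu[0,w]<1/\kappa+\varepsilon .$$
Put $\rho=\kappa\,\nu[0,v]>1$. Monotonicity gives $Y_k(v)\le1/\nu[0,v]$, that is, $\kappa/Y_k(v)\ge\rho$. Hence $\liminf U_k(v)\ge\rho$. The gap $D_k=U_k(w)-U_k(v)>0$ satisfies
$$D_{k+1}=(1-\gamma)D_k+\frac{\gamma\kappa}{Y_k(v)}\Big(e^{U_k(v)D_k+D_k^2/2}-1\Big)\ge\big(1-\gamma+\gamma\rho\,U_k(v)\big)D_k .$$
So $D_k\to\infty$, and $Y_k(w)\le Y_k(v)e^{-D_k^2/2}\to0$. The cells with $u_i^0>w$ have total probability at most $Y_k(w)+o(1)$. With probability tending to one, there are at most $(1/\kappa+\varepsilon)n$ other cells.

*Part 2.* Let $v$ and $w$ now be the endpoints of the support of $\nu$. Then $Y_k(v)\ge1$, so $U_k(v)\le1$ for all $k$. The identity above gives
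$$D_{k+1}\le(1-\gamma)D_k+\gamma\kappa\big(e^{D_k+D_k^2/2}-1\big).$$
On $(0,1)$, the function $(e^{D+D^2/2}-1)/D$ is increasing and strictly smaller than $1/(1-D)$. As $D_0\le1-\kappa$, the gap tends to zero geometrically. Hence $Y_k\to1$ uniformly on the support of $\nu$.

*Part 3.* Here $\kappa-U_{k+1}=(1-\gamma Y_k)(\kappa-U_k)$. If $0\le U_k\le\kappa$, then $e^{-\kappa^2/2}\le Y_k\le e^{\kappa^2/2}\le1/\gamma$. The interval $[0,\kappa]$ is therefore preserved, and $U_k\to\kappa$ uniformly. Again $Y_k\to1$ uniformly. □

## 6. Concluding considerations

For the standard Gaussian source, in the regimes studied here, the choice of $N$ is subject to a sharp lower barrier. Each code vector needs about $\gamma d/\sqrt{8\log n}$ samples per batch. Below that level ACLVQ gives up part of its codebook, and in the setting of Theorem 2.2 no number of additional code vectors can raise $d-g$ above $2\log n_*(\beta)+o(1)$ outside the exceptional iterations. In these regimes $d-g$ is small compared with $d$ for every codebook, so the loss concerns the use of the codebook and the improvement over a single code vector.

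The threshold depends on the batch size, the gain and the dimension only through $N/(\gamma d)$. This is consistent with the remedies found empirically in [10, 21]. Theorem 2.3 gives another remedy, which is to weight each update by its count. There is no conflict with the convergence theorem of [15], where $d$ is fixed and the gain tends to zero.

We have not treated other sources, varying gains, or the rule of [11], which averages counts and sums separately. Nor have we shown that an oversized codebook retains as many as $n_*(\beta)$ vectors. It may lose more.

## Appendix A. Leaving a set of saddle points

We prove Lemma 4.2, applying Lemma 4.1 on a compact neighbourhood of $\mathcal K$.

*Local escape.* Let $G^\circ\in\mathcal K$ be a critical point. By (9), the operator $L=Db(G^\circ)=-\Lambda_{G^\circ}\nabla^2F_n(G^\circ)$ is self-adjoint for the inner product $\langle\cdot,\Lambda_{G^\circ}^{-1}\cdot\rangle$, whose norm we denote by $\|\cdot\|$. Since $G^\circ$ is not stable, $L$ has positive eigenvalues. Let $\lambda$ be the smallest of them.

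Write $H=H_++H_-$ along the eigenspaces with positive and with nonpositive eigenvalues. For a small $\epsilon\in(0,1)$, put
$$\psi(H)=\|H_+\|^2-\epsilon\|H_-\|^2,\qquad \chi(H)=\|H_+\|^2+\epsilon^2\|H_-\|^2 .$$
The bilinear form associated with $\psi$ satisfies
$$2\psi(H,LH)\ge2\lambda\|H_+\|^2\ge\epsilon\lambda\,\psi(H)+\lambda\,\chi(H),\qquad \psi(H,E)^2\le\chi(H)\|E\|^2.\tag{15}$$
By Lemma 4.1(b), we can choose $r>0$ such that $\|Db_d-L\|\le\lambda\epsilon^2/8$ on the ball $B(G^\circ,2r)$ for large $d$.

Run two independent copies $G_k$ and $\tilde G_k$ of the chain from the same point of $B(G^\circ,r)$, and put $H_k=\sqrt d\,(G_k-\tilde G_k)$. While both copies remain in $B(G^\circ,2r)$,
$$H_{k+1}=H_k+\gamma L_kH_k+\Xi_k-\tilde\Xi_k,$$
where $L_k$ is determined by the past and $\|L_k-L\|\le\lambda\epsilon^2/8$. For small $\epsilon$, Lemma 4.1(c) shows that $\psi(\Xi_k-\tilde\Xi_k)$ has conditional mean at least $c\gamma$. Using (15), we obtain for large $d$
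$$\psi(H_{k+1})\ge(1+\gamma\epsilon\lambda)\psi(H_k)+c\gamma\big(\chi(H_k)+1\big)+\Delta_k .$$
Here $\Delta_k$ is a martingale difference with conditional variance at most $C\gamma(\chi(H_k)+1)$. The constants $c$ and $C$ do not depend on $\epsilon$.

Put $w_k=(1+\gamma\epsilon\lambda)^{-k}$. As $H_0=0$, summing up to the first exit gives $w_k\psi(H_k)\ge V_k+M_k$, where
$$V_k=c\gamma\sum_{j<k}w_{j+1}\big(\chi(H_j)+1\big),\qquad M_k=\sum_{j<k}w_{j+1}\Delta_j,\qquad \langle M\rangle_k\le CV_k .$$
We stop both sums at that exit.

Take $k=\lceil3\log d/(\gamma\epsilon\lambda)\rceil$, and suppose that neither copy has left the ball. Then $w_k\psi(H_k)=O(1/d)$ and $V_k\ge c/\epsilon$. Hence $|M_k|\ge V_k/2$. Apply the inequality
$$\mathbb P\big(|M_k|\ge t,\ \langle M\rangle_k\le v\big)\le v/t^2$$
on each dyadic range of $V_k$. The event has probability at most $C\epsilon$, which is at most $1/4$ for small $\epsilon$. By independence, a single copy leaves $B(G^\circ,2r)$ within $O(\gamma^{-1}\log d)$ steps with probability at least $1/2$.

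*Global escape.* Cover the critical points in $\mathcal K$ by finitely many open balls $B(G^\circ,r)$. On the rest of $\mathcal K$, $|b|$ is bounded below, and Lemma 4.1(a) moves the chain a fixed distance in $O(1/\gamma)$ regular steps. So there are $r_0>0$ and $k_0\asymp\gamma^{-1}\log d$ such that, from any point of $\mathcal K$, the chain reaches distance $r_0$ from that point within $k_0$ steps with probability at least $1/2$.

By (9) and Lemma 4.1(a), a regular step from $\mathcal K$ satisfies
$$F_n(G')-F_n(G)\le-c|\Delta G|^2/\gamma+C\gamma d^{-2\alpha/3}.$$
Over $\gamma^{-1}\log^3d$ steps, the error terms add up to $o(1)$. In a block of $k_0$ steps containing a displacement $r_0$, we have $\sum|\Delta G|^2\ge r_0^2/k_0$. Such a block contributes a decrease of at least $c/\log d$.

There are at least $c\log^2d$ blocks. With probability tending to one, all their steps are regular, and at least a quarter of the blocks either start outside $\mathcal K$ or contain a displacement $r_0$. If the chain stayed in $\mathcal K$, the free energy would then decrease by at least $c\log d$. This is impossible for large $d$, since $F_n$ is bounded on $\mathcal K$. □
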